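# Bounded treewidth landscapes can hide their only peak from every fitness-respecting single-flip search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a single-flip search *fitness-respecting* if it is never more likely to move to a worse neighbour than to a better one. Examples are steepest ascent, simulated annealing and threshold accepting with uniform proposals, and all adaptive mixtures of these. We construct single-peaked landscapes on $n$ Boolean variables, of treewidth at most 8, on which every such search from a random start needs $2^{\Omega(n)}$ steps with overwhelming probability, even if it knows the instance. For annealing with any adaptive schedule, binary constraints of bounded degree and treewidth at most 7 suffice. The restriction to single flips matters. Hill climbing that flips each bit with probability $1/n$ reaches a local peak of any bounded treewidth Boolean landscape in $\exp(O(\sqrt{n\log n}))$ expected steps, and this is tight at treewidth 8 up to the constant in the exponent.

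## 1 Introduction

Local search can fail because it stops at a poor local optimum, or because it takes too long to reach any local optimum. Cohen, Cooper, Kaznatcheev and Wallace [5] showed that the second failure occurs for steepest ascent in problems of bounded treewidth. Their example follows one rule from one chosen starting point.

Practical searches are less easily led along a prepared path. They start at random, take downhill steps, and change their parameters when progress stalls. Evolving populations also take downhill steps, through genetic drift, at a rate that depends on their size. Kaznatcheev [11] has argued that evolution may be unable to reach even a local fitness peak. To apply that argument to simple networks of gene interactions, we need to know whether the obstacle survives noise. We show that it does, however the noise is scheduled.

### 1.1 Soft constraints and noisy search

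A Boolean valued constraint satisfaction problem (VCSP) gives a *fitness function* $F$ on $\{0,1\}^n$ as a sum of *soft constraints*. Each depends on a set of variables called its *scope*, whose size is its *arity*. The *constraint graph* joins two variables if they share a scope. Degree, treewidth and pathwidth refer to this graph, and treewidth is at most pathwidth.

Write $x^v$ for the assignment $x$ with variable $v$ flipped. The *gain* of this flip is $F(x^v)-F(x)$. A *local peak* is an assignment with no flip of positive gain. A landscape is *single-peaked* if it has just one local peak.

**Definition 1.** A *fitness-respecting search* is a random sequence of assignments with the following property. Given its history and its current assignment $x$, it flips variable $v$ with some probability $p_v$ and stays at $x$ with probability $1-\sum_v p_v$, where
$$F(x^u)>F(x^v)\quad\Longrightarrow\quad p_u\ge p_v .$$

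The probabilities may otherwise depend in any way on the history and on the whole instance. Ties may be broken in any way. The definition covers:

- steepest ascent, uniformly random ascent and the unbiased random walk;
- any rule that proposes a uniformly random flip and accepts it with a probability that is non-decreasing in the gain, such as simulated annealing or threshold accepting;
- evolution by successive fixations of point mutations, with equal mutation rates and with fixation probability non-decreasing in the mutant's fitness;
- any adaptive combination of these, with any changes of temperature, threshold or population size.

It does not cover rules that favour variables by name or by age, such as ordered ascent or tabu search.

### 1.2 Bounded treewidth and lower bounds

When treewidth is bounded, dynamic programming finds a global optimum in polynomial time [3]. A search with a free choice of flips could compute this optimum and walk to it in at most $n$ steps. Hiding the instance does not help, since a function of bounded arity can be interpolated from polynomially many values. So query lower bounds such as that of Aldous [1] do not apply, and some restriction on the search is unavoidable. Definition 1 restricts only how the search may favour one neighbour over another.

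### 1.3 Summary

Our main result, Theorem 6, gives one family of single-peaked Boolean VCSPs of pathwidth at most 8 that is hard for all fitness-respecting searches. From a uniformly random start, the probability of visiting the peak within $t$ steps is at most $C(t+1)2^{-cn}$, for absolute constants $C,c>0$. Random restarts are allowed.

We then determine what simultaneous flips can achieve for a hill climber. With mutation rate $1/n$ and treewidth at most $w$, the expected time to a local peak is $\exp(O(\sqrt{(w+1)n\log n}))$, for any weights and any start (Theorem 7). At pathwidth 8 there is a matching lower bound from a random start, for every mutation rate up to $1/2$ (Theorem 9).

These lower bounds use one variable of unbounded degree. Theorem 13 removes it for a smaller class of single-flip searches, which still includes adaptive annealing and fixation under changing population size. That construction has binary constraints, degree at most 15 and pathwidth at most 7.

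## 2 Earlier constructions of hard fitness landscapes

### 2.1 Long ascents

The pathwidth needed for an exponential steepest ascent was reduced from seven [5] to four [13] and then to two (see [14]). The instances of [14] are nevertheless easy for noisy search. Random ascent solves them in polynomial expected time, as does simulated annealing once it has cooled [15].

Other constructions make *every* ascent long from a designated start. Monien and Tscheuschner [18] did this for Max-Cut of degree four, Kaznatcheev and Volgering [16] for Boolean VCSPs of pathwidth three, and Heimann, Hoang and Hougardy [8] for paths of variables with five values. These theorems do not constrain a search that takes downhill steps.

### 2.2 Lower bounds for randomised search

Recursive constructions give single-peaked landscapes that are hard for random ascent [17] and for hill climbing with simultaneous flips [6]. They are not presented by sparse constraints, and the related long path of Horn, Goldberg and Deb [9] requires unbounded treewidth [5]. We borrow two ideas from [6, 9]: keep distant parts of a long path far apart in Hamming distance, and direct points off the path towards its beginning.

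Lower bounds for annealing go back to Sasaki and Hajek [19]. The closest to ours are those of Chen, Mikulincer, Reichman and Wein [4] for independent set. They allow adaptive temperatures on dense graphs and on bipartite graphs. On trees they prove a stretched exponential bound for non-adaptive schedules. These results concern optimal or approximately optimal solutions, in problems where a local optimum is easy to reach.

Our task has a further difficulty. A fitness-respecting search can flip at random, inspect the result, and use steepest ascent to undo an unwelcome flip. It can therefore make repeated attempts on any narrow barrier. We will make failed attempts costly.

## 3 A landscape that is hard for all fitness-respecting searches

The landscape has three parts. A *gear train* moves slowly. A *bar* records its progress. A *switch* gives each attempt to bypass the gears a chance of erasing the bar. The construction has parameters $m\ge1$, $k\ge1$ and $L\ge0$. The main theorem uses $k=1$ and $L=m$.

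### 3.1 Stage 1: The gear train

Gears $0,\dots,m$ have *phases* $y_0,\dots,y_m\in\mathbb Z_8$. The bar has a *level* $\ell\in\{0,\dots,L\}$. Define the *slacks*
$$d_i=(y_{i-1}-2y_i)\bmod 8\quad(1\le i\le m),\qquad d_{m+1}=(y_m-\ell)\bmod 8 .$$
We allow only states whose slacks all lie in $\{0,1,2\}$. Each gear must then turn about twice as fast as the next. A similar doubling causes the long descents of Nesterov's Chebyshev–Rosenbrock function [10].

There are three kinds of forward move. Advancing gear 0 adds one to $d_1$. Advancing gear $i\ge1$ takes two from $d_i$ and adds one to $d_{i+1}$. Raising the level takes one from $d_{m+1}$. Only the first kind changes the *count*
$$V=2^m\ell+\sum_{i=1}^{m+1}2^{i-1}d_i ,\qquad\text{which satisfies}\quad \ell\le V/2^m<\ell+4 .$$
Every forward move adds exactly one to
$$G_0=2^{m+1}\ell+\sum_{i=1}^{m+1}(2^i-1)d_i .$$

If $i$ is the first index with $d_i<2$, then gear $i-1$ can advance. If all slacks equal 2 and $\ell<L$, then the level can rise. The level and slacks determine the phases, so exactly one state has no forward move.

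### 3.2 Stage 2: Boolean encoding

The bar consists of bits $r_1,\dots,r_L$, and level $\ell$ is written $1^\ell0^{L-\ell}$. By convention $r_i=1$ for $i\le0$ and $r_i=0$ for $i>L$.

Each gear is a twisted ring counter on $4k$ bits, divided into four *blocks* of $k$ consecutive bits. Its position $u\in\mathbb Z_{8k}$ is written
$$1^u0^{4k-u}\quad(0\le u\le4k),\qquad 0^{u-4k}1^{8k-u}\quad(4k\le u<8k).$$
Consecutive positions differ by one flip. The phase is $\lfloor u/k\rfloor$ and the *offset* is $u\bmod k$. The last bits of the four blocks are the *markers*. They spell the phase in the same code with $k=1$.

Let $z$ denote all the gear and bar bits. Call $z$ *admissible* if it encodes positions and a level with all slacks at most 2. This is equivalent to the following *local conditions*, each on at most eight variables.

1. A gear whose last bit is 0 has no adjacent pair $01$, and a gear whose last bit is 1 has no adjacent pair $10$. There is one condition for each pair.
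2. For $1\le i\le m$, the markers of gears $i-1$ and $i$ spell phases with $d_i\le2$.
3. For each $j$, we have $r_jr_{j+1}\ne01$.
4. For $0\le j\le L$, if $r_jr_{j+1}=10$ then the markers of gear $m$ spell a phase with $(y_m-j)\bmod8\le2$.

Let $E(z)$ be the number of violated conditions. The all-zero string is admissible and has count zero.

For admissible $z$, let $G(z)$ be $kG_0$ plus the sum of the offsets. This is a sum of non-negative terms on the scopes just listed. Indeed, the level is $\sum_jr_j$, the last slack is read at the pair $10$ in the bar, and an offset is the sum of $j\bmod k$ over those $j$ for which bits $j$ and $j+1$ of the gear differ. We extend $G$ to all strings by the same sum, giving a term the value zero if it needs a phase that its markers do not spell.

**Lemma 2.** *Let $z,z'$ be admissible.*

*(a) If they differ in at most three bits, then $|V(z)-V(z')|\le3$.*

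*(b) If $L=0$ and they do not differ on the whole of any block, then $|V(z)-V(z')|\le1$.*

*Proof.* Let $\delta_i\in\{-3,\dots,4\}$ be the change of phase of gear $i$, and let $\delta_{m+1}$ be the change of level. The change in $d_i$ is congruent modulo 8 to $\delta_{i-1}-2\delta_i$ for $i\le m$, and to $\delta_m-\delta_{m+1}$ for $i=m+1$. The change lies in $[-2,2]$, so it equals this expression whenever the expression has absolute value at most 5. If that holds for all $i$, the change in $V$ telescopes to $\delta_0$.

In case (a), the markers of gear $i$ differ in $|\delta_i|$ places, so $\sum_i|\delta_i|\le3$. An expression can exceed 5 in absolute value only if $|\delta_i|=3$ for some $1\le i\le m$ and all other changes vanish. But then $d_{i+1}$ changes by $\pm3$ modulo 8, which is impossible.

In case (b), the shorter arc between two positions flips each bit at most once. If it crossed two phase boundaries it would flip a whole block. Hence all $|\delta_i|\le1$. ∎

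### 3.3 Stage 3: Penalties and the switch

Add a variable $h$, the switch, and let $n$ be the total number of variables. Fix integers
$$M\ge n^2+2+\max G,\qquad \Gamma>\max(G-ME)-\min(G-ME).$$
Crude estimates give choices with $O(n)$ bits. Give each position of the bar its own scale $W_i=4^{L+1-i}\Gamma$, and put
$$H(z)=\sum_{i=1}^L W_i(1-r_i)(r_{i+1}+r_{i+2}).$$
This penalty vanishes on admissible strings. Elsewhere it encourages each zero of the bar to spread to the next two positions. The fitness of $x=(h,z)$ is
$$F(0,z)=-(\text{number of ones in the gears})-\sum_{i=1}^L(L+2-i)r_i,$$
$$F(1,z)=1+G(z)-ME(z)-H(z).$$
Since $-n^2\le F(0,z)\le0$, we have
$$F(1,z')<F(0,z)<F(1,z'')\tag{1}$$
for every inadmissible $z'$, every $z$, and every admissible $z''$.

**Proposition 3.** *The function $F$ is given by a Boolean VCSP of arity at most 9 and pathwidth at most 8, with integer values of $O(n)$ bits. It is single-peaked. At the peak $h=1$, the string $z$ is admissible, $\ell=L$, and all slacks equal 2.*

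*Proof.* Write $F=(1-h)F(0,z)+hF(1,z)$, which adds $h$ to each scope. Put $h$ in every bag of a path decomposition. For each gear in turn, take bags holding its markers and two consecutive bits, moving along the gear. Between two gears, take a bag holding both sets of markers. Finish with bags holding the markers of gear $m$ and up to three consecutive bar bits. Every scope lies in a bag, and bags have at most nine variables.

If $h=0$ and $z\neq0$, changing a one to zero improves fitness. At $(0,0)$, and at $(1,z)$ with $z$ inadmissible, flipping $h$ improves fitness by (1). Now let $h=1$ and let $z$ be admissible. If an offset is below $k-1$, increasing it gains one. Otherwise any forward move of Stage 1 is a single flip, which gains $k-(k-1)=1$ for a gear and $k$ for the bar. Only one assignment remains, and it must be the global maximum. ∎

### 3.4 Bounding the progress of a search

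Set $k=1$ and $L=m$, so that $n=5m+5$. We use an exponential potential, in the tradition of Hajek's drift analysis [7].

A *top set* at $x$ is a non-empty set $A$ of flips that contains every flip strictly better than one of its members. In a fitness-respecting step, each non-empty set $A_s=\{v:p_v\ge s\}$ is a top set. For any function $f$,
$$\sum_vp_vf(v)=\int_0^1\sum_{v\in A_s}f(v)\,ds,\qquad \int_0^1|A_s|\,ds\le1. \tag{2}$$
It therefore suffices to bound averages over top sets.

Let $b=9/8$, and let $Z_j$ be the number of zeros among $r_1,\dots,r_j$. Define
$$T_j=b^j2^{-Z_j},\qquad \Psi(x)=\sum_{j=0}^LT_j .$$
Thus $\Psi$ is large when a long prefix of the bar consists mostly of ones. Always $\Psi\ge1$, and one flip changes $\Psi$ by a factor of at most two. Summing two geometric series shows that a bar of level $\ell$ has
$$b^\ell\le\Psi\le11b^\ell.\tag{3}$$

Call a flip of a bar bit from 1 to 0 a *clearing* flip. The following estimates are proved in Appendix A. The first holds because a top set can be tuned to only a few of the scales $W_i$ at once.

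**Lemma 4.** *Let $A$ be a top set at $x=(h,z)$, and let $D=\sum_{v\in A}(\Psi(x^v)-\Psi(x))$.*

*(a) If $h=1$, then $D\le94\,\Psi(x)$.*

*(b) If $A$ contains every clearing flip, then $D\le-Q\Psi(x)+C_Q$ for every $Q>0$, where $C_Q>0$ depends only on $Q$.*

Divide the assignments $x=(h,z)$ into three classes.

- $x$ is *near* if $z$ is admissible, or if $h=1$ and $z$ is one flip from an admissible string. Its *anchor* $a(x)$ is $z$ in the first case, and otherwise a fixed admissible neighbour of $z$.
- $x$ is *exposed* if $h=1$ and $z$ is at least two flips from every admissible string.
- $x$ is *sliding* if $h=0$ and $z$ is inadmissible.

With $\gamma=1/50000$, define
$$U(x)=\begin{cases}\big(44\,b^{V(a(x))/2^m}\big)^\gamma&\text{if $x$ is near},\\[2pt] \Psi(x)^\gamma&\text{if $x$ is exposed},\\[2pt] \tfrac12\Psi(x)^\gamma&\text{if $x$ is sliding}.\end{cases}$$
If $x$ is near and its anchor has level $\ell$, then $\Psi(x)\ge b^\ell/2$. Since $88b^4<150$, all assignments satisfy
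$$U(x)\le(150\,\Psi(x))^\gamma,\qquad U(x^v)\le(300\,\Psi(x))^\gamma.\tag{4}$$

**Lemma 5.** *There is an absolute constant $C_0>0$ such that, for every $x$ and every top set $A$ at $x$, the average of $U(x^v)-U(x)$ over $v\in A$ is at most $2^{-m}U(x)+C_0$.*

*Proof.* Write $\rho_v=\Psi(x^v)/\Psi(x)\ge1/2$. We use the inequality $\rho^\gamma-1\le\gamma(\rho-1)$ for $\rho>0$.

*Suppose $x$ is near.* If $x^v$ is near, the two anchors differ in at most three bits. By Lemma 2(a),
$$U(x^v)\le b^{3\gamma/2^m}U(x)\le(1+2^{-m})U(x).$$
Otherwise, let $\ell$ be the level of $a(x)$. The bar of $x^v$ is within two flips of that of $a(x)$, so (3) gives $U(x^v)\le(44b^\ell)^\gamma\le U(x)$.

*Suppose $x$ is exposed.* By (1), flipping $h$ is strictly the best flip, so $h\in A$. This flip halves $U$.

At most 72 flips lead to near assignments. To see this, consider the pairs of flips that make $z$ admissible. One member of such a pair lies in a fixed condition violated by $z$, which gives at most eight choices. The resulting string is still inadmissible, so there are at most eight choices for the other member. These pairs involve at most $8+64$ variables.

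For each of these flips, (4) gives
$$U(x^v)/U(x)-1\le299\gamma\le\gamma(\rho_v-1)+300\gamma.$$
All other flips of $z$ lead to exposed assignments. By Lemma 4(a),
$$\sum_{v\in A}\Big(\frac{U(x^v)}{U(x)}-1\Big)\le-\frac12+\gamma(94+72\cdot300)<0 .$$

*Suppose $x$ is sliding.* The clearing flips are strictly better than all other flips, and their gains strictly decrease from left to right. So if $A$ omits a clearing flip, it consists only of clearing flips and omits the rightmost one. Each flip in $A$ then leaves a zero to the left of a one. The assignment stays sliding and $U$ decreases.

Now let $A$ contain every clearing flip. At most nine flips leave the sliding class, namely $h$ and the variables of a fixed violated condition. By (4), each multiplies $U$ by at most $2\cdot300^\gamma<3$. Lemma 4(b) with $Q=27/\gamma$ gives
$$\sum_{v\in A}\Big(\frac{U(x^v)}{U(x)}-1\Big)\le27+\gamma\sum_{v\in A}(\rho_v-1)\le\frac{\gamma C_Q}{\Psi(x)} .$$
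Since $U(x)\le\Psi(x)$, we may take $C_0=C_Q$. ∎

**Theorem 6.** *There are constants $C,c>0$ with the following property. For every $n=5m+5$ with $m\ge1$, there is a single-peaked Boolean VCSP on $n$ variables, of pathwidth at most 8 and with integer values of $O(n)$ bits, on which every fitness-respecting search from a uniformly random start satisfies*
$$\Pr(\text{the peak is visited within $t$ steps})\le C(t+1)2^{-cn}\qquad\text{for all }t\ge0.$$
*This remains true if the search may replace any step by a restart from a fresh uniformly random assignment.*

*Proof.* Take the landscape of Proposition 3 with $k=1$ and $L=m$. For a uniformly random assignment, $\mathbb E\,T_j=(3b/4)^j=(27/32)^j$. Hence $\mathbb E\,U\le150\,\mathbb E\,\Psi\le960$ by (4).

Let $x_0,x_1,\dots$ be the search, stopped when it reaches the peak, and put $C_1=\max(C_0,960)$. Lemma 5 and (2) give
$$\mathbb E[U(x_{t+1})\mid\text{history}]\le(1+2^{-m})U(x_t)+C_1,$$
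and a restart obeys the same bound. Therefore $\mathbb E\,U(x_t)\le eC_1(t+1)$ for $t\le2^m$.

At the peak $U\ge b^{\gamma m}$. By Markov's inequality, the required probability is at most $eC_1(t+1)b^{-\gamma m}$. For $t>2^m$ this bound exceeds one, so it holds for all $t$. ∎

## 4 Flipping several variables at once

The *hill climber with rate $p$*, also called the (1+1) evolutionary algorithm, forms a mutant by flipping each bit independently with probability $p$. It moves to the mutant if fitness does not decrease. Each mutant counts as one step. Local peaks are still defined by single flips.

### 4.1 An upper bound for every instance

**Theorem 7.** *Consider any Boolean VCSP on $n\ge2$ variables with real values and treewidth at most $w$. From any start, the hill climber with rate $1/n$ reaches a local peak in $\exp(O(\sqrt{(w+1)n\log n}))$ expected steps. The implied constant is absolute.*

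*Proof.* For any integer $k\ge1$ there is a set $X$ of at most $(w+1)n/k$ variables whose removal leaves components of size at most $k$. We recall the standard argument. Root a tree decomposition and choose a lowest node whose subtree contains more than $k$ variables. Put its bag into $X$, delete all variables of that subtree, and repeat while more than $k$ variables remain. There are at most $n/k$ rounds.

The *shortfall* of a component at $x$ is the largest gain obtainable by reassigning only that component. Let $g(x)$ be the largest shortfall, or zero if there are no components. Let $\sigma$ be the restriction of $x$ to $X$, and let $F^*(\sigma)$ be the best fitness of an extension of $\sigma$. No scope meets two components, so the shortfalls sum to $F^*(\sigma)-F(x)$. Hence
$$F^*(\sigma)-ng(x)\le F(x)\le F^*(\sigma)-g(x).\tag{5}$$
Give $x$ the *label* $(\sigma,g(x))$. For fixed $\sigma$, each component has at most $2^k$ possible shortfalls. So there are at most $2^{|X|}n2^k$ labels.

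At each $x$ that is not a local peak, designate one improving move. If $g(x)>0$, it is a reassignment of one component that gains $g(x)$. If $g(x)=0$, it is any improving flip.

Fitness never decreases, so (5) shows that a run makes at most $n$ designated moves from assignments with any given label. It therefore makes at most $n^22^{k+|X|}$ in all. Until a local peak is reached, each step makes the designated move with probability at least $n^{-k}(1-1/n)^{n-1}\ge n^{-k}/e$. The expected time is thus at most
$$e\,n^{k+2}\,2^{k+(w+1)n/k}.$$
Take $k=\lceil\sqrt{(w+1)n/\ln n}\,\rceil$. ∎

### 4.2 A matching lower bound

We use the landscape of Section 3 with long gears and no bar. Set $L=0$ and $k=\lceil m/\ln m\rceil$. The string $z$ has $N=4k(m+1)$ bits and $n=N+1$, so $m=\Theta(\sqrt{n\log n})$. Write $|z|$ for the number of ones in $z$. Then $F(0,z)=-|z|$.

**Lemma 8.** *Let $a$ be admissible. Let $Y\in\{0,1\}^N$ be random, with a distribution invariant under permutations of the bits. The probability that $|Y|\le3N/4$, that $a\oplus Y$ is admissible, and that $V(a\oplus Y)>V(a)+1$ is at most $e^{-\Omega(m)}$, uniformly in $a$ and in the distribution.*

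*Proof.* Condition on $|Y|=s$. By Lemma 2(b), the event requires $Y$ to be all ones on some block. If $s\le N^{3/4}$, this has probability at most $4(m+1)N^{-k/4}=e^{-\Omega(m)}$.

If $N^{3/4}<s\le3N/4$, then for large $N$ the string $Y$ is uniform over at least $2^{N^{3/4}}$ strings. There are at most $(8k)^{m+1}$ admissible strings, and $m\log k=o(N^{3/4})$. ∎

**Theorem 9.** *There is a constant $c>0$ such that, for infinitely many $n$, some single-peaked Boolean VCSP on $n$ variables with pathwidth at most 8 has the following property. For every rate $p\le1/2$, the hill climber from a uniformly random start takes more than $\exp(c\sqrt{n\log n})$ steps to reach the peak with probability at least $1/2-o(1)$.*

*Proof.* Condition on the event, of probability $1/2$, that initially $h=0$. Consider the first $t=\lfloor e^{c'm}\rfloor$ steps, for a small constant $c'>0$.

Run an auxiliary climber that uses the same start and mutations but rejects all mutants with $h=1$. By (1), the two climbers agree until the first mutant with $h=1$ and admissible $z$. The auxiliary process treats the bits of $z$ symmetrically, so the $z$-part of each of its mutants has a permutation-invariant distribution.

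Except with probability $e^{-\Omega(N)}$, the auxiliary climber starts with $|z|\le2N/3$ and hence keeps this property. Since $p\le1/2$, each mutant then has at most $2N/3$ ones in expectation. By Hoeffding's inequality, it has more than $3N/4$ with probability $e^{-\Omega(N)}$. Apply Lemma 8 with $a=0$ and take a union bound. Except with probability $te^{-\Omega(m)}$, the real climber can first reach $h=1$ within $t$ steps only at a string of count at most one.

From then on, by (1), it accepts only admissible strings with $h=1$. Apply Lemma 8 with $a$ the current string and $Y$ the mutation, again bounding $|Y|$ by Hoeffding's inequality. Each step raises the count by at most one, except with probability $e^{-\Omega(m)}$.

For small $c'$, the count therefore stays at most $t$ with conditional probability $1-o(1)$. The peak has count $2^{m+2}-2>t$. ∎

## 5 Binary constraints of bounded degree

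The switch interacts with every other variable, whereas the genetic model of [5] bounds the number of interactions of each gene. We can meet that requirement, using only binary constraints, if the search does not react sharply to small relative changes in gain.

**Definition 10.** Let $K\ge1$. A fitness-respecting search is *$K$-regular* if at each step $p_v=q(F(x^v)-F(x))$ for a non-decreasing function $q:\mathbb R\to[0,\infty)$ such that
$$q(2s)\le Kq(s),\qquad q(-s)-q(-s')\le Kq(0)\ln(s'/s)\qquad(0<s\le s').$$
The function $q$ may be chosen afresh at each step from the history and the instance.

Simulated annealing has $q(s)=\min(1,e^{\beta s})/n$ with $\beta\ge0$. It is 1-regular, since $\beta se^{-\beta s}\le1$.

Fixation in a Moran population of size $\nu$, with reproductive rate $e^{\beta F}$, has
$$q(s)=\Big(n\sum_{j=0}^{\nu-1}e^{-j\beta s}\Big)^{-1}.$$
This is 2-regular for all $\nu$ and $\beta\ge0$. Indeed, $q(2s)/q(s)=(1+e^{-\beta s})/(1+e^{-\nu\beta s})\le2$. With $u=(\nu-1)\beta s$, the derivative of $q(-s)$ with respect to $\ln s$ has size at most $uq(-s)\le ue^{-u/2}q(0)\le q(0)$, by the inequality of arithmetic and geometric means.

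### 5.1 Stage 1: A counter with a reservoir

Take *cells* $0,\dots,3m$, each holding a binary digit. Cells $2m,\dots,3m$ form the *reservoir*. Cell $i$ has *worth* $\omega_i=2^{\min(\lfloor i/2\rfloor,m)-m}$, so reservoir cells have worth one.

Let $I_0=\{0\}$. Let $I_i=\{i-2,i-1,i\}$ for even $i$ with $2\le i\le2m$, and let $I_i=\{i-1,i\}$ for all other $i$. *Rule $i$* changes the digits on $I_i$ from $1\cdots10$ to $0\cdots01$.

Rule 0 reduces the total worth of the zeros by $2^{-m}$. Every other rule preserves it. If $i$ is the first cell holding zero, then rule $i$ applies.

### 5.2 Stage 2: Encoding by binary constraints

As in [5], we use one variable for each symbol and pass between symbols through intermediate states. Each variable has a *support*, which is the set of cells it *covers*, and a pattern of digits on that support.

For each $i$ there are two *digit variables* $(i,0)$ and $(i,1)$, with support $\{i\}$ and patterns 0 and 1. There are also two *rule variables* $i^-$ and $i^+$, called *twins*, with support $I_i$ and patterns $1\cdots10$ and $0\cdots01$. Thus $n=12m+4$. A variable is *active* if it equals 1.

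Two variables *overlap* if their supports meet. Distinct overlapping variables are *compatible* if they are twins, or if they are a digit variable and a rule variable whose patterns agree. Otherwise they *clash*. Let $\kappa_i$ be the number of active variables covering cell $i$, and put
$$P=\sum_i\tfrac12(\kappa_i-1)(\kappa_i-2)+3\cdot(\text{number of clashing active pairs}).$$

Let $g_i=10+\sum_{j\in I_i\setminus\{i\}}g_j$. Define a score $S$ by adding the following weights over active variables and active compatible pairs.

| Variable or compatible pair | Weight |
|---|---|
| $(i,d)$ | $dg_i$ |
| $i^-$ | $g_i-6$ |
| $i^+$ | $g_i-4$ |
| $i^-$ and $i^+$ | $5-g_i$ |
| $i^-$ and $(j,d)$ | $-dg_j-1$ |
| $i^+$ and $(j,d)$ | $-dg_j+1$ |

Let $R=O(2^m)$ be a positive integer bounding the change in $S$ under one flip, and let $B=2^{m+2}R$. The fitness in this section is $F=S-BP$.

This is a quadratic polynomial in which only overlapping variables interact. Supports are intervals, and at most eight variables cover a cell. Taking these sets as bags gives pathwidth at most 7. A support meets at most three cells and five of the sets $I_i$, so the degree is at most 15.

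### 5.3 Noise empties the reservoir

A *cluster* is a connected component of the active variables under overlap. It is *clean* if it contains no clash. A clean cluster is a single digit variable, a rule variable with some matching digit variables, or a pair of twins.

A cell is *sound* if a clean cluster covers it. It then *reads* the digit given by that cluster, where a pair of twins gives the pattern of $i^-$. A *hole* is a sound cell that reads zero.

A *firing* of rule $i$ is a flip between the clusters $\{i^-,i^+\}$ and $\{i^+\}$. A *repair* either deactivates a variable that clashes with an active variable, or activates a digit variable at an uncovered cell.

**Lemma 11.** *(a) Every repair lowers $P$.*

*(b) A flip that does not raise $P$ keeps every sound cell sound. It changes the readings of such cells only if it is a firing. A firing preserves $P$ and applies its rule forwards or backwards.*

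*(c) The only local peak is the assignment whose active variables are exactly the $(i,1)$.*

We measure progress by the holes, giving partial credit to cells that could become holes. Let $D_i(x)$ be the least number of successive repairs that leave cell $i$ a hole, using only variables that cover a cell within distance two of $i$. Put $D_i=\infty$ if this is impossible. Define
$$\lambda=216K^7+2,\qquad \phi_i=\lambda^{-D_i},\qquad \Phi=\sum_i\omega_i\phi_i,\qquad \Lambda=e^{-\Phi/22}.$$
The next lemma expresses that, when holes are scarce, noise creates more of them than it destroys. Both lemmas are proved in Appendix A.

**Lemma 12.** *For each $K$ there are $C,\eta>0$ such that, for $m\ge4$, a $K$-regular step from any $x$ other than the peak to $x'$ satisfies*
$$\mathbb E\,\Lambda(x')\le(1+Cm2^{-m})\Lambda(x)+2e^{-\eta m/22}.$$

**Theorem 13.** *For $n=12m+4$ there are single-peaked binary Boolean VCSPs on $n$ variables, of degree at most 15 and pathwidth at most 7 and with integer weights of $O(n)$ bits, with the following property. For every $K$ there is $c>0$ such that, for all large $n$, every $K$-regular search from a uniformly random start visits the peak within $2^{cn}$ steps with probability at most $2^{-cn}$.*

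*Proof.* Alternate reservoir cells are covered by disjoint sets of at most six variables. For each such cell $i$, independently and with probability at least $1/64$, the only active variable covering it at the start is $(i,0)$. The cell is then a hole. Hence $\mathbb E\,\Lambda(x_0)=e^{-\Omega(m)}$.

Stop the search at the peak. There are no holes or repairs there, so $\Lambda=1$. For $t\le2^m/(Cm)$, Lemma 12 bounds the probability of having stopped by
$$\mathbb E\,\Lambda(x_t)\le e\big(\mathbb E\,\Lambda(x_0)+2te^{-\eta m/22}\big).$$
Take $t=\lfloor2^{cn}\rfloor$ with $c$ small enough. ∎

## 6 Conclusion and Discussion

On the landscapes of Theorem 6, every assignment has an uphill path to the global optimum, and dynamic programming finds that optimum in polynomial time. Yet no fitness-respecting schedule of greed, noise and random restarts is likely to find it in subexponential time. For evolution by successive point mutations, Theorem 13 shows that changes in population size or selection strength need not help, even when each gene has boundedly many pairwise interactions.

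Simultaneous flips do change the worst case. For each fixed treewidth bound of at least 8, the hill climber's bound of $\exp(O(\sqrt{n\log n}))$ is best possible up to the constant in the exponent.

These are asymptotic worst-case results, and our constants $c$ are very small. Exponentially large weights cannot be avoided, since the range of an integer fitness function bounds the length of every ascent.

Three questions remain. The first is whether Theorem 6 holds with bounded degree. The second is the least treewidth at which it holds, which is at least 2 because ascents on Boolean trees have at most quadratic length [12]. The third is whether downhill steps combined with simultaneous flips can beat the bound of Theorem 9. We have also not treated recombination, or populations that maintain several competing genotypes.

## Appendix A: Proofs of Lemmas

### Proof of Lemma 4

Call a flip of a bar bit from 0 to 1 a *setting* flip. At a position at most $j$, a setting flip doubles $T_j$ and a clearing flip halves it. Hence $D=\sum_jT_js_j$, where $s_j$ is the number of setting flips in $A$ at positions at most $j$, minus half the number of clearing flips in $A$ at those positions.

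(a) Changing $r_i$ from 0 to 1 changes $H$ by
$$W_{i-2}(1-r_{i-2})+W_{i-1}(1-r_{i-1})-W_i(r_{i+1}+r_{i+2}).$$
The rest of $F(1,\cdot)$ changes by less than $\Gamma\le W_i$. So the gain of a flip at position $i$ has absolute value below $21W_i<W_{i-3}$.

Call position $i$ *shielded* if $r_{i-1}=0$ or $r_{i-2}=0$. At a shielded position the displayed quantity is at least $2W_i$. There a clearing flip has gain above $W_i$, and a setting flip has gain below $-W_i$.

Let $\theta$ be the least gain in $A$. Let $1,\dots,J$ be the positions with $W_i\ge|\theta|$, where possibly $J=0$. At shielded positions up to $J$, every clearing flip is in $A$ and no setting flip is. At positions beyond $J+3$, gains have absolute value below $|\theta|$, so either all these flips are in $A$ or none is.

Consider two successive unshielded zeros at positions at most $J$. The last zero before the second of them is followed by two shielded ones, both lying between the two. Thus every setting flip in $A$ in this range, apart from the first, is offset by two clearing flips to its left. It follows that $s_j\le1$ for $j\le J$, and $s_j\le4$ for $j\le J+3$.

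Now let $j=J+3+t$, and let $\zeta$ be the number of zeros in the last $t$ of these positions. Then $s_j\le4+\max(0,(3\zeta-t)/2)$. The second term is at most $t$, and it is positive only if $\zeta>t/3$. In that case
$$T_j=T_{J+3}\,b^t2^{-\zeta}\le(b2^{-1/3})^t\Psi\le0.9^t\,\Psi .$$
Therefore $D\le4\Psi+\Psi\sum_{t\ge1}t\,0.9^t=94\Psi$.

(b) Here $s_j\le(3Z_j-j)/2\le j$, and $D+Q\Psi=\sum_jT_j(s_j+Q)$. Terms with $Z_j<j/4$ and $j\ge8Q$ are not positive. The remaining terms sum to at most
$$C_Q=\sum_{0\le j<8Q}(j+Q)b^j+\sum_{j\ge0}(j+Q)(b2^{-1/4})^j,$$
which is finite because $b2^{-1/4}<1$. ∎

### Proof of Lemma 11

Fix all variables other than $v$, and let $\kappa_i'$ count the other active variables covering $i$. Activating $v$ changes $P$ by
$$\Delta=\sum_{i\text{ covered by }v}(\kappa'_i-1)+3\cdot(\text{number of active variables clashing with }v).$$

(a) If $v$ clashes with an active variable, then at most two terms of the sum are negative, so $\Delta\ge1$. If $v$ is a digit variable at an uncovered cell, then $\Delta=-1$.

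(b) Deactivating a variable of an unclean cluster does not affect clean clusters. In a clean cluster every relevant $\kappa_i'$ is at most one, so deactivating $v$ raises $P$ unless all its cells stay covered. In that case they stay sound and $P$ is unchanged. Their readings change only if the flip is a firing.

Now suppose $v$ is activated and $\Delta\le0$. Then $v$ has no clash, and there are three cases.

- If $v$ is a digit variable, then $\kappa_i'\le1$. It forms a new cluster or attaches to a single matching rule variable.
- If $v$ is a rule variable with inactive twin, it overlaps only matching digit variables. Each was a cluster by itself, and together with $v$ they form a clean cluster.
- If its twin is active, then every $\kappa_i'\ge1$, so all equal one. The twin was a cluster by itself and becomes a pair.

In each case sound cells stay sound, and only a firing changes their readings.

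(c) Any three variables covering a cell include a clashing pair. So if $P>0$ a repair exists, and it improves fitness because $B>R$.

If $P=0$, every cell is sound. Rule $i$ can be carried out with $P=0$ throughout, as follows. Activate $i^-$, remove the old digit variables, activate $i^+$, remove $i^-$, activate the new digit variables, and remove $i^+$. Writing $j\le3$ for the number of digit variables present, the score on $I_i$ passes through
$$g_i-10,\qquad g_i-6-j,\qquad g_i-5,\qquad g_i-4+j,\qquad g_i ,$$
and increases at every flip. Every clean cluster containing a rule variable occurs in this sequence, and so has an improving flip. If no rule variable is active and some cell reads zero, the sequence can begin at the first such cell. Only the stated assignment remains. ∎

### Proof of Lemma 12

An active rule variable lies in a clean cluster exactly when no two active variables meeting its support clash. So whether $i$ is a hole depends only on variables covering cells within distance two of $i$. It follows that $\phi_i$ depends only on variables covering cells within distance four. There are at most 72 such variables, and one flip affects at most 11 of the $\phi_i$.

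*Flip probabilities.* Put $\alpha=q(-B-R)$ and $\mu=q(B/2)\ge\alpha$. Some flip at $x$ is improving, so $q(0)\le1$. By the formula for $\Delta$, a flip changes $P$ by at most 63, so its gain is at most $64B$. Regularity now gives four facts.

- Every flip has $p_v\le K^7\mu$.
- Every repair has $p_v\ge\mu$.
- Every flip that raises $P$ by exactly one has $p_v\ge\alpha$.
- Every flip that raises $P$ has $p_v\le\alpha+K\ln\frac{B+R}{B-R}\le\alpha+K2^{-m}$.

*Drift at one cell.* Let $\delta_{v,i}=\phi_i(x^v)-\phi_i(x)$, except that $\delta_{v,i}=0$ when the flip is a firing whose support contains $i$. By Lemma 11, a sound cell has $\phi_i=1$ if it is a hole and $\phi_i=0$ otherwise. The rules preserve worth up to $2^{-m}$, so
$$\Phi(x^v)-\Phi(x)\ge\sum_i\omega_i\delta_{v,i}-2^{-m}.\tag{6}$$
Let $J_i=\sum_vp_v(\delta_{v,i}^+-3\delta_{v,i}^-)$, where $\delta^+=\max(\delta,0)$ and $\delta^-=\max(-\delta,0)$. There are three cases.

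1. If $D_i=\infty$, then $J_i\ge0$. Call $i$ *plain* if $(i,1)$ is the only active variable covering it. Deactivating this variable raises $P$ by one and makes $D_i=1$. So a plain cell has $J_i\ge\alpha/\lambda$.
2. If $0<D_i<\infty$, some repair multiplies $\phi_i$ by at least $\lambda$. At most 72 flips reduce it, each by at most $\phi_i$. So $J_i\ge\mu\phi_i(\lambda-1-216K^7)\ge\alpha\phi_i$.
3. If $i$ is a hole, then by Lemma 11(b) only flips that raise $P$ have $\delta_{v,i}<0$. So $J_i\ge-216(\alpha+K2^{-m})$.

*Summing over cells.* Any three consecutive reservoir cells include one that is plain or has $D_i\le9$. To see this, consider the middle cell. If no active rule variable covers it, it is plain or has $D_i\le1$. Otherwise let $v$ be an active rule variable covering it. While the cluster of $v$ is unclean, deactivate a clashing variable other than $v$ that overlaps $v$. There are at most nine such variables. The cluster is then clean and contains a hole, because both patterns of this rule contain a zero.

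The reservoir contains at least $m/4$ disjoint triples. Each has a hole or a cell with $J_i\ge\alpha\lambda^{-9}$. The holes have total worth at most $\Phi$, so
$$\sum_i\omega_iJ_i\ge\alpha\Big(\frac{m}{4\lambda^9}-217\,\Phi\Big)-216K(3m+1)2^{-m}.\tag{7}$$
Put $\eta=1/(868\lambda^9)$. The first term on the right is non-negative when $\Phi(x)\le\eta m$.

*Exponentiating.* Let $y_v^\pm=\sum_i\omega_i\delta^\pm_{v,i}$, which lie in $[0,11]$. Since $e^y\le1+y+|y|/2$ for $|y|\le1/2$,
$$e^{-(y_v^+-y_v^-)/22}\le1-\frac{y_v^+-3y_v^-}{44}.$$
Together with (6), this gives
$$\mathbb E\,\Lambda(x')\le\Lambda(x)\,e^{2^{-m}/22}\Big(1-\frac1{44}\sum_i\omega_iJ_i\Big).$$
If $\Phi(x)\le\eta m$, then by (7) the right side is at most $(1+Cm2^{-m})\Lambda(x)$, with $C$ depending only on $K$. If $\Phi(x)>\eta m$, then one flip changes $\Phi$ by at most 11, so $\Lambda(x')\le e^{1/2}e^{-\eta m/22}$. ∎
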